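# Sure Screening by Sparse Composite Quantile Regression at the Optimal Signal Strength, and the Price of an Oversized Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse composite quantile regression (SCQR) keeps the $t$ covariates that jointly give the best fit to an interval of conditional quantiles. Its sure screening property is known for signals polynomially larger than $(t\log p/n)^{1/4}$. We prove a covariate-specific signal condition that holds along the whole solution path, for $t$ up to the order $n/\log p$. In location-scale models whose covariates have linear conditional means, it becomes $(\log p/n)^{1/2}+t\log p/n$. Smoothing the loss removes the second term, and the resulting range of exponents is the best possible for any method. In general, the condition has an additional term, because fitting $t$ covariates blurs neighboring quantile levels. We show that this term cannot be removed. In particular, SCQR can find an active covariate at the true model size and lose it when allowed to keep more covariates.

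**Keywords:** Best subset selection; Minimum signal strength; Quantile regression; Ultra-high dimensional data; Variable screening.

## 1 Introduction

When the number of covariates $p$ far exceeds the sample size $n$, an analysis usually begins by discarding most of them. With heterogeneous data, a covariate may affect only part of the response distribution, and its overall effect may be small. It is therefore important to know how weak an effect a screening method can retain.

Quantile regression (Koenker and Bassett (1978)) describes such effects. Suppose that $s$ covariates are active. Over a continuum of levels, Belloni and Chernozhukov (2011) obtained the estimation rate $(s\log p/n)^{1/2}$, and hence screening for signals of that order. Zheng, Peng and He (2015) introduced globally adaptive penalties. Recently, Jacobson, Ham and Sherwood (2026) proved a strong oracle property when the supremum of each active coefficient function dominates $(s\log p/n)^{1/2}$ and $s^2\log p$ is polynomially smaller than $n$. The signal strength $(\log p/n)^{1/2}$ was reached by Tan, Wang and Zhou (2022), for a penalized estimator at a single level.

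Screening was introduced by Fan and Lv (2008), and Xu and Chen (2014) based it on a joint fit of prescribed size $t$. Guo, Zhu and Fan (2020) studied oversized best subsets for least squares. At one quantile level, Chen and Lee (2023) derived estimation rates for $\ell_0$ methods, and Lv and Wang (2026) proved sure screening for signals that dominate $(t\log p/n)^{1/2}$. The work closest to ours is Qu, Hao and Sun (2022), who proposed SCQR for an interval of levels. They assume $\log p=o(n^{\xi_0})$, $s\le t=O(n^{\xi_1})$, and signals of order at least $n^{-\xi_2}$. Their Theorem 3 gives sure screening when
$$\max\{\xi_1+\xi_2,\ \xi_1/2+2\xi_2\}<(1-\xi_0)/2. \tag{1}$$

An argument through the overall estimation error cannot go below the signal strength $(t\log p/n)^{1/2}$. Our aim is to determine when SCQR passes this barrier.

We make two contributions. First, we give a signal condition that is never worse in order than $(t\log p/n)^{1/2}$, and can be as weak as $(\log p/n)^{1/2}$. For a class of location-scale models, it replaces (1) by the optimal range $\xi_0+\xi_1<1$, $\xi_0+2\xi_2\le1$, once the loss is smoothed. Second, we show that the remaining dependence on $t$ is real, even with independent covariates and $s=1$. To our knowledge, neither result was available for an interval of levels.

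Several tools are borrowed. Leaving out one covariate appears in El Karoui et al. (2013). Conditioning on the response and the other covariates underlies Candès et al. (2018). Projection residuals are used as in Zhang and Zhang (2014), and the exchange of two covariates as in Zhang (2011). The new step applies these devices to the selected model itself, and controls the resulting error by averaging over levels.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material below.

## 2 Methodology

### 2.1 Some Preliminaries

We observe $n$ independent copies of $(Y,\mathbf X)$, where $\mathbf X=(1,x_1,\ldots,x_p)^\top$ has centered covariates. Write $F(\cdot|\mathbf X)$, $f(\cdot|\mathbf X)$ and $Q_Y(\cdot|\mathbf X)$ for the conditional distribution, density and quantile functions. On a fixed interval $\Theta=[\underline\tau,\overline\tau]\subset(0,1)$ of positive length, assume that
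$$Q_Y(\tau|\mathbf X)=\mathbf X^\top\beta^\star_\tau. \tag{2}$$
The signal of covariate $j$ is $\|\beta_j^\star\|_\Theta=\{\int_\Theta(\beta^\star_{\tau,j})^2d\tau\}^{1/2}$. Let $M^\star=\{j\ge1:\|\beta^\star_j\|_\Theta>0\}$ and $s=|M^\star|$. Let $T$ be the largest screening size considered, and put
$$\lambda=(\log p/n)^{1/2},\qquad \delta=(T\log p/n)^{1/2}.$$

For $j\in M^\star$, let $\mathbf X^{(j)}$ consist of all entries of $\mathbf X$ except $x_j$. For $j\notin M^\star$, let it consist of the intercept and the active covariates. Let $\zeta_j=\gamma_j^\top\mathbf X$ be the residual of the population linear regression of $x_j$ on $\mathbf X^{(j)}$. The variable $U=F(Y|\mathbf X)$ is uniform and independent of $\mathbf X$. With $\Theta_\delta$ the $\delta^{2/3}$-neighborhood of $\Theta$, define
$$m_j=E(\zeta_j\mid Y,\mathbf X^{(j)}),\qquad \nu_j^2=E\,m_j^2,\qquad \tilde\nu_j^2=E\{m_j^2I(U\in\Theta_\delta)\}.$$
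Thus $\nu_j$ measures how well the residual can be predicted from the response and $\mathbf X^{(j)}$, and $\tilde\nu_j$ is its local version.

### 2.2 Sparse Composite Quantile Regression

Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$ and $\rho_{\tau,h}(u)=\frac12\int_{-1}^1\rho_\tau(u+hv)\,dv$. Take the grid $\tau_k=\underline\tau+k(\overline\tau-\underline\tau)/K$, $1\le k\le K$. For a matrix $D=(\beta_1,\ldots,\beta_K)$ with rows $d_0,\ldots,d_p$, consider
$$\min_D\ \mathcal U_n(D)=\frac1{nK}\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k,h}(Y_i-\mathbf X_i^\top\beta_k)\quad\text{subject to}\quad\sum_{j=1}^pI(d_j\ne0)\le t. \tag{3}$$
Let $\hat M_t$ be the set of $j\ge1$ whose row is nonzero in a minimizer. Our statements hold whichever minimizer is taken.

The case $h=0$ is the estimator of Qu, Hao and Sun (2022). For $h>0$, the loss is the convex smoothing of Fernandes, Guerre and Horta (2021), which differs from the smoothing in the original SCQR algorithm. Put $\kappa=\delta^2$ if $h=0$, and $\kappa=0$ otherwise.

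## 3 Theoretical Properties

### 3.1 Sure Screening Property

We use the following conditions, in which $L\ge1$ and $\eta>0$ are fixed.

**(A1)** $p\ge n\ge3$, $1\le s\le T$ and $K\ge1/\lambda$. Either $h=0$, or $C_0\delta^2\le h\le\delta$.

The constant $C_0$ comes from Theorem 1. It need not be known, since $h=\delta$ is allowed once $\delta$ is small.

**(A2)** For each unit vector $u$, $E\exp\{(u^\top\mathbf X)^2/L^2\}\le2$ and $E(u^\top\mathbf X)^2\ge1/L$.

**(A3)** $f(y|\mathbf X)\le L$ for all $y$. Moreover, $f(y|\mathbf X)\ge1/L$ whenever $F(y|\mathbf X)\in J=[\underline\tau-\eta,\overline\tau+\eta]\subset(0,1)$.

Conditions (A2) and (A3) take the place of the curvature and boundedness conditions of Qu, Hao and Sun (2022), and are not implied by them. They require no moments of $Y$ and no continuity of its density.

Define $a_j=\min\{\delta\nu_j,\ \delta\tilde\nu_j+\delta^2\}$, $\bar a=\max_{l\notin M^\star}a_l$, and
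$$r_j=\min\big\{\delta,\ \|\gamma_j\|_1(\lambda+\kappa+\bar a)+a_j\big\}.$$

**Theorem 1** (Sure Screening Property). *There are positive constants $c_0,C_0,C_*$, depending only on $L,\eta,\Theta$, with the following property. If (A1)–(A3) hold, $\delta\le c_0$, and $\|\beta_j^\star\|_\Theta\ge C_*r_j$ for all $j\in M^\star$, then*
$$P\{M^\star\subset\hat M_t\ \text{ for all } s\le t\le T\}\ge1-1/p.$$
*On the same event, $\hat M_s=M^\star$.*

Since $r_j\le\delta$, Theorem 1 always covers the range (1). To evaluate $r_j$ further, we use a condition on the design.

**(A4)** $E(\zeta_j|\mathbf X^{(j)})=0$ for all $j$, and $\|\gamma_j\|_1\le L$ for $j\in M^\star$.

Condition (A4) holds for independent covariates. It also holds for Gaussian covariates whose precision matrix has bounded absolute row sums, such as autoregressive designs, and for independent blocks of these two kinds.

**Corollary 1** (Location-Scale Models). *Let $Y=\mathbf X^\top b+(\mathbf X^\top\sigma)\epsilon$, with $1/L\le\mathbf X^\top\sigma\le L$. Suppose that $\epsilon$ is independent of $\mathbf X$ and has a fixed, positive, absolutely continuous density $f_0$ with $\int(1+y^2)\dot f_0^2/f_0<\infty$. Assume (A1), (A2) and (A4). There are constants $c,C>0$ such that the conclusion of Theorem 1 holds if $\delta\le c$ and*
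$$\min_{j\in M^\star}\|\beta^\star_j\|_\Theta\ge C\Big\{\sqrt{\frac{\log p}n}+\frac{T\log p}n\,I(h=0)\Big\}.$$

Normal, Laplace and Cauchy errors are all included. The next result allows nonparametric coefficient functions.

**(A5)** Model (2) holds on $J$ with the same active set, and $|\zeta_j|\le L$ for $j\in M^\star$. For some $\alpha\in(1,2]$, $|f(y|\mathbf X)-f(y'|\mathbf X)|\le L|y-y'|^{\alpha-1}$ whenever $F(y|\mathbf X),F(y'|\mathbf X)\in J$.

**Corollary 2** (Hölder Densities). *Assume (A1)–(A5). There are constants $c,C>0$ such that the conclusion of Theorem 1 holds if $\delta\le c$ and*
$$\min_{j\in M^\star}\|\beta^\star_j\|_\Theta\ge C\Big\{\sqrt{\frac{\log p}n}+\Big(\frac{T\log p}n\Big)^{\alpha/2}\Big\}.$$

Table 1 expresses these results in the exponents of (1).

**Table 1.** *Ranges for sure screening, with $\xi_*=1-\xi_0-\xi_1>0$.*

| Result | Range |
|---|---|
| Qu, Hao and Sun (2022) | $\xi_2<\min\{(1-\xi_0)/2-\xi_1,\ \xi_*/4\}$ |
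| Estimation-error barrier; worst case of Theorem 1 | $\xi_2\le\xi_*/2$ |
| Corollary 2 | $\xi_2\le\min\{(1-\xi_0)/2,\ \alpha\xi_*/2\}$ |
| Corollary 1, $h=0$ | $\xi_2\le\min\{(1-\xi_0)/2,\ \xi_*\}$ |
| Corollary 1, $h=\delta$ | $\xi_2\le(1-\xi_0)/2$ |

For example, take $p$ polynomial in $n$ and the size $T\approx n^{1/5}\log n$ recommended by Qu, Hao and Sun (2022). Up to logarithms, the boundary in (1) is $n^{-1/5}$ and the estimation-error barrier is $n^{-2/5}$. Corollary 1 gives $n^{-1/2}$ for their unmodified estimator.

### 3.2 Sharpness of the Signal Condition

The first lower bound is the usual Fano argument (see Wainwright (2009)), included for completeness.

**Proposition 1.** *Let $Y=\mu\sum_{j\in M^\star}x_j+\epsilon$, where the covariates and $\epsilon$ are independent standard normal variables. For any rule $\hat M$ that keeps at most $t$ covariates, $s\le t<p$,*
$$\min_{|M^\star|=s}P(M^\star\subset\hat M)\le\frac{(n/2)\log(1+s\mu^2)+\log2}{s\log(p/t)}.$$

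Hence no method screens surely over this class if $\xi_0+2\xi_2>1$ or $\xi_0+\xi_1>1$. The last row of Table 1 is therefore optimal, apart from the boundary $\xi_*=0$.

The term $a_j$ has a different origin. The fitted quantiles have errors of order $\delta$, so the fit sees an omitted coefficient function averaged over a window of levels of that width. Faster oscillations cancel.

To make this precise, let the covariates be independent, with $x_1,\ldots,x_s$ uniform on $\{-1,1\}$ and the others standard normal. With $\phi$ the standard normal density, let
$$Y=\sum_{j=2}^sx_j+\epsilon,\qquad \epsilon\mid\mathbf X\ \text{ has density }\ \phi(y)\{1+\nu x_1\sin(y/w)\}, \tag{4}$$
where $0<\nu\le1/2$ and $w\to0$. This model satisfies (2) and (A2)–(A4), with $\bar a=0$, $a_1\asymp\delta\nu$ and $\|\beta_1^\star\|_\Theta\asymp\nu w$.

**Theorem 2** (The Price of an Oversized Model). *Consider (4) under (A1), with $s=1$, $h=0$, $K\le n$, $T\to\infty$ and $T^3\log p=o(n)$. Let $w=c\delta/\sqrt{\log T}$ for a small constant $c>0$. Then*
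$$\|\beta_1^\star\|_\Theta\asymp a_1/\sqrt{\log T}\qquad\text{and}\qquad P(M^\star\subset\hat M_T)\to0.$$
*If $\nu^2T/\log T\to\infty$, then at the same time $P(\hat M_1=M^\star)\to1$.*

Thus, in this range, the term $a_j$ in Theorem 1 is sharp up to a factor $\sqrt{\log T}$, whatever the size of $\nu_j$. The choice $\nu=1/2$ shows that (A2)–(A4) alone do not allow a polynomial gain over the barrier $\delta$. Theorem 2 also shows that increasing $t$ is not always a safe choice.

The next result covers nearly linear sparsity.

**Theorem 3.** *Consider (4) under (A1), with $T=s$, $s/\log n\to\infty$ and $s\log p=o(n)$. Let $w=c\{s/(n\log n)\}^{1/2}$ for a small constant $c>0$. Then $P(M^\star\subset\hat M_s)\to0$.*

With $\nu=w^{\alpha-1}/2$, model (4) satisfies (A5) and its weakest signal has order $w^\alpha$. So, when $\log p=n^{o(1)}$ and $0<\xi_1<1$, the exact boundary for SCQR over the class in Corollary 2 is
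$$\xi_2=\min\{1/2,\ \alpha(1-\xi_1)/2\}.$$

## 4 Conclusions

We have shown that SCQR can screen surely at the optimal signal strength along its whole path. We have also identified a cost of the screening size that comes from the variation of coefficients across levels.

Three questions remain open. Our results concern global minimizers of (3), and do not cover the iterative algorithm of Qu, Hao and Sun (2022). We do not know whether the term $T\log p/n$ is needed in Corollary 1 when $h=0$. Finally, outside the range $T^3\log p=o(n)$, our lower bound matches $a_j$ only up to a factor $(\log p\log n)^{1/2}$.

## Supplementary Material

### S1 Notation and Lemmas

The constants $c,C$ may change from line to line, and $\delta$ is taken sufficiently small. Write $S=M^\star$, $x_0=1$ and $\beta^\star_k=\beta^\star_{\tau_k}$. Let $e_l$ be the coordinate vectors, $\|\cdot\|$ the Euclidean norm, and $\|z\|_K=(K^{-1}\sum_kz_k^2)^{1/2}$. Let $P_n$ and $P$ denote sample and population means.

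Put $\ell_\tau(\beta)=P_n\rho_{\tau,h}(Y-\mathbf X^\top\beta)$. A *score* at $\beta$ is a vector $\psi$ with $\psi_i\in\partial\rho_{\tau,h}(Y_i-\mathbf X_i^\top\beta)$. With $g=P_n\mathbf X\psi$, the remainder
$$R(\beta,v)=\ell_\tau(\beta+v)-\ell_\tau(\beta)+g^\top v$$
is nonnegative and convex in $v$. A vector is *sparse* if it has at most $2T$ nonzero slopes. We call $\beta$ *admissible* if it has at most $T$ nonzero slopes and $\|\beta-\beta^\star_{\underline\tau}\|\le n$.

By (A3), the density is at least $1/L$ within distance $\eta/L$ of $\mathbf X^\top\beta_\tau^\star$, for $\tau\in\Theta$. Also $|\mathbf X^\top(\beta^\star_\tau-\beta^\star_{\tau'})|\le L|\tau-\tau'|$, so (A2) gives
$$\|\beta^\star_\tau-\beta^\star_{\tau'}\|\le C|\tau-\tau'|. \tag{S1}$$
By (A2) and the Paley–Zygmund inequality, there are constants such that
$$P(c_1\le|\mathbf X^\top u|\le C_2)\ge2c_2\qquad\text{for }\|u\|=1. \tag{S2}$$
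Since $E\zeta_j^2\le Ex_j^2$, we have $1\le\|\gamma_j\|\le C$. Hence $\zeta_j$ and $m_j$ are uniformly sub-Gaussian.

**Lemma 1.** *On an event $\mathcal E$ of probability at least $1-p^{-2}$, the following hold.*

*(a) For all $\tau\in\Theta$ and sparse $\Delta$,*
$$c\min(\|\Delta\|^2,\|\Delta\|)-C\delta^2\le\ell_\tau(\beta^\star_\tau+\Delta)-\ell_\tau(\beta^\star_\tau)\le C\|\Delta\|.$$
*In particular, for some $C_1\ge1$, the term $C\delta^2$ may be omitted when $\|\Delta\|>C_1\delta$.*

*(b) Let $G$ be a Boolean combination of at most eight half-spaces, each involving at most $4T+2$ of the variables $U,Y,x_1,\ldots,x_p,\zeta_1,\ldots,\zeta_p$. Then*
$$PG/2-C\delta^2\le P_nG\le2PG+C\delta^2.$$

*(c) For all admissible $\beta$, $b\in[0,1]$, sparse $u$ with $\|u\|\le1$, and all $j,l$,*
$$P_n(1+x_l^2)\,I(|Y-\mathbf X^\top\beta|\le h+n^{-1}+b|x_l|)\le C(h+b+\delta^2),$$
$$P_n|m_j|\,I(|\mathbf X^\top u|+|\zeta_j|\ge\delta^{-1/4})\le C\delta^2.$$

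*Proof.* Outside an event of probability $p^{-3}$, all $|x_{il}|\le n$. Round $\tau$ and the coordinates of $\Delta$, $u$ and $\beta-\beta^\star_{\underline\tau}$ to grids of mesh $n^{-4}$, the coordinates toward zero. Round $b$ upward in the same way. For $\|\Delta\|\le1$, this changes each linear form by at most $1/n$ and each loss difference by at most $C/n$. The resulting net has at most $\exp(Cn\delta^2)$ points. It therefore suffices to prove bounds at each net point with failure probability $\exp(-C'n\delta^2)$, for a large $C'$.

(a) Let $\|\Delta\|\le1$ and $q=\mathbf X^\top\beta_\tau^\star$. For $h=0$, the mean loss difference is
$$E\int_0^{\mathbf X^\top\Delta}\{F(q+y|\mathbf X)-\tau\}\,dy\ge c\|\Delta\|^2,$$
by (S2). Smoothing changes it by at most $Ch^2$, because $|\rho_{\tau,h}(y)-\rho_\tau(y)|\le hI(|y|\le h)$. Each loss difference is bounded by the sub-Gaussian variable $|\mathbf X^\top\Delta|$, so the sample mean deviates by at most $C\delta\|\Delta\|$. This proves the lower bound for $\|\Delta\|\le1$, and convexity extends it. The same argument gives $P_n|\mathbf X^\top u|\le C$ for sparse unit $u$, which proves the upper bound.

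(b) The relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1) state the following for a class with shatter coefficient $\mathcal S$. Each of
$$PG-P_nG\le2(yPG)^{1/2},\qquad P_nG-PG\le2(yP_nG)^{1/2}$$
holds for all $G$ with probability at least $1-4\mathcal S(2n)e^{-ny}$. By Sauer's lemma, $\log\mathcal S(2n)\le CT\log p$ here. Take $y=C'\delta^2$.

(c) Let $W$ be either summand at a net point, with its threshold relaxed by $1/n$. For the first, conditioning on $\mathbf X$ gives $Ee^{cW}\le1+C(h+b+1/n)$. For the second, the Cauchy–Schwarz inequality and sub-Gaussian tails give $Ee^{W}\le1+C\delta^2$. Chernoff's bound completes the proof. ∎

**Lemma 2.** *On $\mathcal E$, for every $\tau\in\Theta$, admissible $\beta$, and score at $\beta$:*

*(a) $R(\beta,be_l)\le C(b^2+\kappa^2)$ for all $l$ and real $b$.*

*(b) If $\|\beta-\beta_\tau^\star\|\le C_1\delta$ and $v$ is sparse, then $R(\beta,v)\ge c\min(\|v\|^2,\|v\|)-C\kappa^2$.*

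*Proof.* Put $r=Y-\mathbf X^\top\beta$ and $z=\mathbf X^\top v$. The contribution of one observation to $R$ is nonnegative and vanishes when $|r|>h+|z|$. It is at most $|z|$, and at most $z^2/(4h)$ if $h>0$.

(a) For $|b|\le1$, Lemma 1(c) gives
$$R\le C\min(|b|,b^2/h)(h+|b|+\delta^2),$$
where the minimum is $|b|$ if $h=0$. This proves the claim in both cases of (A1). For $|b|>1$, use $R\le|b|P_n|x_l|\le C|b|$.

(b) Write $v=yu$ with $\|u\|=1$ and $y>0$. With probability at least $c_2$, the event in (S2) occurs together with $|\mathbf X^\top(\beta-\beta^\star_\tau)|\le\eta/(2L)$. Given such an $\mathbf X$, the density of $r$ is at least $1/L$ on $[-\eta/(2L),\eta/(2L)]$.

First let $C_3(h+\delta^2)\le y\le\eta/(LC_2)$, with $C_3$ large. Consider the set
$$\{c_1\le|\mathbf X^\top u|\le C_2,\ \ 1/4\le r/z\le1/2\}.$$
It has probability at least $cy$, and hence frequency at least $cy$ by Lemma 1(b). On it $|z|\ge4h$, so the contribution equals $|z|-|r|\ge c_1y/2$. Thus $R\ge cy^2$. For larger $y$, convexity gives $R\ge cy$.

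If $h=0$ and $y<C_3\delta^2$, the claim follows from $R\ge0$. If $h>0$ and $y\le h/(2C_2)$, use instead the set
$$\{c_1\le|\mathbf X^\top u|\le C_2,\ \ |r|\le h/2\}.$$
Its frequency is at least $ch$ when $C_0$ is large, and its members contribute $z^2/(4h)$. Again $R\ge cy^2$. The remaining values satisfy $y\asymp h$, and are covered because $R$ increases with $y$. ∎

The next lemma is the main step. The fit in it may depend on $(Y,\mathbf X^{(j)})$ in an arbitrary way.

**Lemma 3.** *Fix $j$. For $k\le K$, let $\beta_k$ have at most $T$ nonzero slopes, with $\beta_{k,j}=0$, and let $\psi_k$ be a score at $\beta_k$ for level $\tau_k$. Suppose that all of these are functions of $(Y_i,\mathbf X_i^{(j)})_{i\le n}$. Put $\mathcal K=\{k:\|\beta_k-\beta_k^\star\|\le C_1\delta\}$.*

*There are nonrandom $\theta_k$, equal to zero if $j\notin S$, such that $|\theta_k|\ge c|\beta^\star_{k,j}|$ for $k\in\mathcal K$. On $\mathcal E$, outside an event of probability $p^{-4}$,*
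$$\big\|(P_n\zeta_j\psi_k-\theta_k)I(k\in\mathcal K)\big\|_K\le C(\lambda+a_j).$$

*Proof.* Define
$$\psi_k^0=\tau_k-I(Y<\mathbf X^\top\beta^\star_k-\beta^\star_{k,j}\zeta_j).$$
This is a function of $(Y,\mathbf X^{(j)})$, since $x_j$ cancels. Let
$$\theta_k=E\zeta_j\psi_k^0=E\zeta_j\{F(\mathbf X^\top\beta^\star_k|\mathbf X)-F(\mathbf X^\top\beta^\star_k-\beta^\star_{k,j}\zeta_j|\mathbf X)\}.$$
The integrand has the sign of $\beta^\star_{k,j}$. For $k\in\mathcal K$ we have $|\beta^\star_{k,j}|\le C_1\delta$, so (S2) gives $|\theta_k|\ge c|\beta^\star_{k,j}|$. Now decompose
$$P_n\zeta_j\psi_k-\theta_k=(P_n-P)\zeta_j\psi_k^0+P_n(\zeta_j-m_j)(\psi_k-\psi^0_k)+P_nm_j(\psi_k-\psi_k^0). \tag{S3}$$

*Step 1: the first two terms.* Let $N_k$ be the second term, and condition on $(Y_i,\mathbf X_i^{(j)})_{i\le n}$. The variables $\xi_i=\zeta_{ij}-m_{ij}$ are then independent and centered, and their multipliers are fixed numbers in $[-1,1]$. Since $e^x\le1+x+x^2e^{|x|}$, the conditional mean of $\exp(\pm n\lambda N_k)$ is at most
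$$\prod_{i=1}^n\big\{1+\lambda^2E(\xi_i^2e^{|\xi_i|}\mid Y_i,\mathbf X_i^{(j)})\big\}.$$
The factors are independent, so $E\cosh(n\lambda N_k)\le p^C$. The function $x\mapsto\cosh\sqrt x$ is convex, and therefore $E\cosh(n\lambda\|N\|_K)\le p^C$. Thus $\|N\|_K\le C\lambda$ outside an event of probability $p^{-6}$. The same argument, without conditioning, bounds the first term.

*Step 2: splitting $m_j$.* Let $m$ be either $m_j$ or $m_jI(U\in\Theta_\delta)$, and put $\bar\nu^2=Em^2$. Outside an event of probability $p^{-6}$, we can write $m=m'+m''$ with
$$P_nm'^2\le C(\bar\nu^2+\lambda^2),\qquad P_n|m''|\le C\lambda. \tag{S4}$$
Indeed, if $\bar\nu^2\ge\lambda$, take $m'=m$. Bernstein's inequality gives $P_nm^2\le\bar\nu^2+C\lambda$. Otherwise take $m'=mI(|m|\le1)$. Then $Em'^4\le\bar\nu^2$ and $E|m''|\le\bar\nu^2<\lambda$, so Bernstein's inequality gives both bounds.

*Step 3: averaging over levels.* For $k\in\mathcal K$, put
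$$V_k=L\{h+|\mathbf X^\top(\beta_k-\beta_k^\star)|+|\beta^\star_{k,j}\zeta_j|\}.$$
If $\psi_k\ne\psi^0_k$ at an observation, then $|Y-\mathbf X^\top\beta^\star_k|\le V_k/L$, and hence $|U-\tau_k|\le V_k$. That observation belongs to $G_{k0}=\{|U-\tau_k|\le\delta\}$, or to one of the sets
$$G_{kq}=\{2^{q-1}\delta<|U-\tau_k|\le2^q\delta,\ V_k>2^{q-1}\delta\},\qquad q\ge1,\quad 2^q\delta\le2.$$
For each fixed value of $\beta_k$, $V_k$ is independent of $U$ and $EV_k^4\le C\delta^4$. So $PG_{kq}\le C\delta2^{-3q}$. The uniform bound in Lemma 1(b) then gives $P_nG_{kq}\le C(\delta2^{-3q}+\delta^2)$. By the Cauchy–Schwarz inequality,
$$\{P_n|m'|I(G_{kq})\}^2\le C(\delta2^{-3q}+\delta^2)\,P_nm'^2I(|U-\tau_k|\le2^q\delta).$$
Since $1/K\le\delta$, each value of $U$ is within $2^q\delta$ of at most a fraction $C2^q\delta$ of the grid. Average over $k$, take square roots, and sum over $q$. The contribution of $m'$ to the norm of the last term of (S3) is at most
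$$C(P_nm'^2)^{1/2}\,\delta\sum_q\{2^{-q}+(2^q\delta)^{1/2}\}\le C\delta(\bar\nu+\lambda).$$
By (S4), $m''$ contributes at most $C\lambda$. The choice $m=m_j$ gives the bound $C(\lambda+\delta\nu_j)$.

For the other choice, it remains to treat observations with $U\notin\Theta_\delta$ and $\psi_k\neq\psi_k^0$. They satisfy $V_k\ge\delta^{2/3}$. Hence $|\mathbf X^\top u|+|\zeta_j|\ge\delta^{-1/4}$, where $u=(\beta_k-\beta^\star_k)/(C_1\delta)$. By Lemma 1(c), they contribute at most $C\delta^2$. This gives the bound $C(\lambda+\delta\tilde\nu_j+\delta^2)$. ∎

### S2 Proof of Theorem 1

For a support $M$, the *fit on $M$* at each level is the minimizer of smallest norm among those using the intercept and $M$. We take the score of smallest norm for which $g$ vanishes on $M\cup\{0\}$. Both depend only on the responses and the covariates in $M$. A support of size $t$ is *optimal* if its fit solves (3).

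Fix an ordering of the supports of size $t$ in which those not containing $S$ come first. Let $M$ be the first optimal support. If any solution of (3) misses an active covariate, then $A=S\setminus M$ is nonempty.

For $j\in S$, let $M^{(j)}$ be the first best support among those omitting $j$. It is a function of $(Y_i,\mathbf X_i^{(j)})_{i\le n}$, and
$$M=M^{(j)}\qquad\text{for every }j\in A. \tag{S5}$$
Apply Lemma 3 to the fit on $M^{(j)}$, for each $j\in S$ and each $t$. Apply it also to the fit on $S$, for each $j\notin S$. These bounds and $\mathcal E$ hold together with probability at least $1-1/p$. We work on this event and suppose that $A\ne\emptyset$ for some $t$. Then $B=M\setminus S$ is also nonempty.

Denote the fit on $M$ by $\hat\beta_k$, with rows $\hat d_l$ and scores $\psi_k$. Put $g_{k,l}=P_nx_l\psi_k$ and $\Delta_k=\hat\beta_k-\beta^\star_k$.

*Step 1: preliminary bounds.* The true coefficients are feasible in (3). So at some level the fit has no larger loss than $\beta^\star_k$, and there $\|\beta^\star_{k,A}\|\le\|\Delta_k\|\le C_1\delta$. By (S1), $\|\beta^\star_{k,A}\|\le C$ at all levels.

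Compare $\hat\beta_k$ with the vector obtained from $\beta^\star_k$ by setting the coordinates in $A$ to zero. Lemma 1(a) gives $\|\Delta_k\|\le C$ for all $k$, so the fits are admissible. Averaging Lemma 1(a) over $k$ then gives $K^{-1}\sum_k\|\Delta_k\|^2\le C\delta^2$. By (S1) and (A1),
$$\|\beta^\star_j\|_\Theta\le\|\beta^\star_{\cdot,j}\|_K+C\lambda. \tag{S6}$$
Thus $\|\beta^\star_j\|_\Theta\le C\delta$ for $j\in A$. If $C_*$ is large, this forces $r_j<\delta$, and so
$$r_j=\|\gamma_j\|_1\bar r+a_j\quad\text{for }j\in A,\qquad\text{where }\bar r=\lambda+\kappa+\bar a.$$

*Step 2: some selected covariate has a small coefficient.* The fit $\hat\beta_k^S$ on $S$ is within $C_1\delta$ of $\beta^\star_k$ at every level. Its scores $\psi_k^S$ are orthogonal to the intercept and the active covariates. So for $l\notin S$ we have $P_nx_l\psi^S_k=P_n\zeta_l\psi^S_k$, and Lemma 3 bounds the $\|\cdot\|_K$-norm of this quantity by $C\bar r$.

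Put $v^2=K^{-1}\sum_k\|\hat\beta_k-\hat\beta^S_k\|^2$. The fit on $M$ is at least as good as the fit on $S$, so Lemma 2(b) yields
$$0\ge cv^2-C\kappa^2-C|B|^{1/2}\bar r\,v.$$
Hence $\sum_{l\in B}\|\hat d_l\|_K^2\le v^2\le C|B|\bar r^2$. Some $l'\in B$ therefore satisfies $\|\hat d_{l'}\|_K\le C\bar r$.

*Step 3: exchange.* For $l\notin M$, delete row $l'$ and give covariate $l$ the coefficients $b=(b_k)$. The result is feasible. By the convexity of $R$ and Lemma 2(a),
$$0\le-K^{-1}\sum_kb_kg_{k,l}+C(\|b\|_K^2+\|\hat d_{l'}\|_K^2+\kappa^2).$$
The choice $b_k=g_{k,l}/(2C)$ gives
$$\|g_{\cdot,l}\|_K\le C(\|\hat d_{l'}\|_K+\kappa). \tag{S7}$$
This argument applies to any optimal support with admissible fits, and to any of its members $l'$. With Step 2, it gives $\max_l\|g_{\cdot,l}\|_K\le C\bar r$.

*Step 4: the missed signals are small.* Let $\mathcal K=\{k:\|\Delta_k\|\le C_1\delta\}$. Since $P_n\zeta_j\psi_k=\sum_l\gamma_{j,l}g_{k,l}$, (S5) and Lemma 3 give
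$$\|\beta^\star_{k,j}I(k\in\mathcal K)\|_K\le C(\|\gamma_j\|_1\bar r+\lambda+a_j)\le Cr_j,\qquad j\in A.$$
For $k\notin\mathcal K$, Lemma 1(a) and convexity give
$$c\|\Delta_k\|^2\le\ell_{\tau_k}(\hat\beta_k)-\ell_{\tau_k}(\beta_k^\star)\le g_{k,A}^\top\beta^\star_{k,A}\le\|g_{k,A}\|\,\|\Delta_k\|.$$
So at these levels $\|\beta^\star_{k,A}\|\le\|\Delta_k\|\le C\|g_{k,A}\|$. Adding the two sets of levels and using (S6), we obtain
$$\sum_{j\in A}\|\beta^\star_j\|_\Theta^2\le C\sum_{j\in A}r_j^2.$$
This contradicts the signal condition when $C_*$ is large. ∎

### S3 Proofs of Corollaries 1 and 2

Let $\mathbf X'$ be a copy of $\mathbf X$, drawn conditionally independently given $\mathbf X^{(j)}$. Write $\zeta_j'$ for its residual and $E'$ for expectation over the copy. By Bayes' rule, at $Y=y$,
$$m_j=E'\{\zeta_j'f(y|\mathbf X')\}/\bar f(y),\qquad\bar f(y)=E'f(y|\mathbf X'). \tag{S8}$$
Condition (A4) says that $E'\zeta_j'=0$.

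*Proof of Corollary 1.* The density $f_0$ is bounded, positive and continuous, so (A3) holds after enlarging $L$. We have $\beta^\star_\tau=b+\sigma F_0^{-1}(\tau)$, where $F_0$ is the distribution function of $\epsilon$. The functions $1$ and $F_0^{-1}$ are linearly independent on $\Theta$, so
$$b_j^2+\sigma_j^2\le C\|\beta^\star_j\|_\Theta^2.$$
In particular, $f(y|\mathbf X)$ depends only on the active covariates, and (S8) gives $\bar a=0$.

For $j\in S$, put $u=f(y|\mathbf X)^{1/2}$, $u'=f(y|\mathbf X')^{1/2}$ and $\bar u=E'u'$. The numerator in (S8) equals $E'\zeta_j'(u'-\bar u)(u'+\bar u)$. Its square is at most $4\bar f\,E'\zeta_j'^2(u'-\bar u)^2$. Integrating and applying Jensen's inequality gives
$$\nu_j^2\le4E\Big\{\zeta_j^2\int(u-u')^2dy\Big\}.$$
The Fisher information for location and scale is bounded. Hence the integral is at most $C(b_j^2+\sigma_j^2)(\zeta_j-\zeta_j')^2$, and $\nu_j\le C\|\beta^\star_j\|_\Theta$. For small $\delta$,
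$$C_*r_j\le C(\lambda+\kappa)+\|\beta^\star_j\|_\Theta/2,$$
and Theorem 1 applies. ∎

*Proof of Corollary 2.* For $j\notin S$, the quantile functions given $\mathbf X$ and $\mathbf X'$ agree on $J$. So (S8) vanishes when $U\in\Theta_\delta$, and $\bar a\le\delta^2$.

Fix $j\in S$ and write $\beta(\tau)=\beta^\star_{\tau,j}$. On $J$, the derivative of $Q_Y(\tau|\mathbf X)$ is $1/f(Q_Y(\tau|\mathbf X)|\mathbf X)$, which is uniformly Hölder of order $\alpha-1$. Since $\beta(\tau)=E\{\zeta_jQ_Y(\tau|\mathbf X)\}/E\zeta_j^2$, the same holds for $\dot\beta$. Put $\chi=|\beta|^{\alpha-1}+|\dot\beta|$.

Let $y=Q_Y(U|\mathbf X)$ with $U\in\Theta_\delta$, and let $y'=Q_Y(U|\mathbf X')$. Then
$$y'-y=(\zeta_j'-\zeta_j)\beta(U),\qquad\frac1{f(y'|\mathbf X')}-\frac1{f(y|\mathbf X)}=(\zeta_j'-\zeta_j)\dot\beta(U).$$
If $|y'-y|\le\eta/(2L)$, (A5) gives $|f(y|\mathbf X')-f(y|\mathbf X)|\le C\chi(U)$. Otherwise $\chi(U)\ge c$, and the same bound is trivial.

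The numerator in (S8) is thus $O(\chi(U))$, and the denominator is at least $1/L-C\chi(U)$. Since also $|m_j|\le L$, we get $|m_j|\le C\chi(U)$. Hence $\tilde\nu_j\le C\|\chi\|_{L^2(\Theta_\delta)}$.

Let $W\subset\Theta$ be an interval of length $w\le\eta$. On its $w$-neighborhood, $\beta$ is within $Cw^\alpha$ of an affine function, and $\dot\beta$ is within $Cw^{\alpha-1}$ of that function's slope. Use the equivalence of norms on affine functions, together with $|\beta|^{\alpha-1}\le|\beta|/w+w^{\alpha-1}$. On that neighborhood,
$$\chi\le C\{w^{-3/2}\|\beta\|_{L^2(W)}+w^{\alpha-1}\}.$$
Apply this to a partition of $\Theta$ into intervals of length between $N\delta$ and $2N\delta$. To cover $\Theta_\delta\setminus\Theta$, apply it to the two end intervals of length $\delta^{2/3}$. Since $(2\alpha-1)/3\ge\alpha-1$, we obtain
$$\delta\tilde\nu_j\le C(N^{-1}+\delta^{1/3})\|\beta^\star_j\|_\Theta+CN^{\alpha-1}\delta^\alpha.$$
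Choose the constant $N$ large, and then $\delta$ small. It follows that $C_*r_j\le C(\lambda+\delta^\alpha)+\|\beta^\star_j\|_\Theta/2$, and Theorem 1 applies. ∎

### S4 Proofs of Proposition 1 and Theorems 2 and 3

*Proof of Proposition 1.* Draw $M^\star$ uniformly among the sets of size $s$. Each $Y_i$ has variance $1+s\mu^2$, so the mutual information between $M^\star$ and the data is at most $(n/2)\log(1+s\mu^2)$. If the two were independent, the event $M^\star\subset\hat M$ would have probability at most $(t/p)^s$. By the data processing inequality, the information is at least $P(M^\star\subset\hat M)\,s\log(p/t)-\log2$. ∎

*Properties of model (4).* The error $\epsilon$ is marginally standard normal and independent of $x_2,\ldots,x_p$. We have $m_1=\nu\sin(\epsilon/w)$ and $m_l=0$ for $l>s$. This gives $a_1\asymp\delta\nu$ and $\bar a=0$.

Given $x_1=\pm1$, the distribution function of $\epsilon$ is $F_\pm=\Phi\pm\nu G$. Here $\Phi$ is the standard normal distribution function and, by two integrations by parts,
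$$G(y)=\int_{-\infty}^y\phi(u)\sin(u/w)\,du=-w\phi(y)\cos(y/w)+O(w^2). \tag{S9}$$
Let $Q_\pm$ be the corresponding quantile functions. They equal $\Phi^{-1}+O(w)$ on $J$. Since $x_1$ is binary, (2) holds at all levels, with $\beta^\star_{\tau,1}=(Q_+-Q_-)/2$. Finally, $F_+(Q_-)-F_+(Q_+)=2\nu G(Q_-)$. Hence $|\beta^\star_{\tau,1}|\asymp\nu|G(Q_-(\tau))|$, and $\|\beta_1^\star\|_\Theta\asymp\nu w$.

*Proof of Theorem 2.* The last assertion is Theorem 1 with largest size one, since the signal divided by $\lambda$ diverges. We prove the failure at size $T$. All bounds below hold uniformly, with probability tending to one.

*Step 1: an expansion.* Put
$$q_k=\Phi^{-1}(\tau_k),\qquad \psi^\circ_k=\tau_k-I(Y<q_k),\qquad Z_{k,l}=(P_n-P)x_l\psi^\circ_k.$$
Then $\max_{k,l}|Z_{k,l}|\le C\lambda$. For $l=0,1$, we have $\max_k|Z_{k,l}|=O_p(n^{-1/2})=o_p(\lambda)$.

Let $\Delta$ have at most $T$ nonzero slopes and $\|\Delta\|\le C\delta$. Every score $\psi$ at $q_ke_0+\Delta$ satisfies
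$$P_nx_l\psi=Z_{k,l}+Ex_l\{\tau_k-F(q_k+\mathbf X^\top\Delta|\mathbf X)\}+o(\lambda). \tag{S10}$$
To see this, round $\Delta$ as in Lemma 1. At a net point, the $r$th absolute moment of $x_l(\psi-\psi_k^\circ)$ is at most $LE|x_l|^r|\mathbf X^\top\Delta|\le r!C^r\delta$. Bernstein's inequality bounds its deviation by $C\delta^{3/2}$ over the net. By Lemma 1(c), rounding and ties contribute $O(\delta^2)$. Finally, $\delta^{3/2}/\lambda=(T^3\log p/n)^{1/4}\to0$.

Suppose that an optimal support $M$ contains $1$, and write its fit as $q_ke_0+\Delta_k$. By Lemma 1(a), $\|\Delta_k\|\le C\delta$. Put $b_k=\Delta_{k,1}$ and $\sigma_k^2=\sum_{l\ge2}\Delta_{k,l}^2$.

For $l=1$, the left side of (S10) is zero. With $N$ an independent standard normal variable and $y=q_k+\Delta_{k,0}$, the expectation in (S10) equals
$$-Ex_1\Phi(y+b_kx_1+\sigma_kN)-\nu EG(y+b_kx_1+\sigma_kN).$$
The first term has modulus at least $c|b_k|$. By (S9) and the normal characteristic function, the second is $O\{w\exp(-\sigma_k^2/(2w^2))+\delta^2\}$. Therefore
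$$|b_k|\le Cw\exp\{-\sigma_k^2/(2w^2)\}+o(\lambda). \tag{S11}$$

*Step 2: the model overfits at every level.* We show that $\min_k\sigma_k\ge c\delta$. By (S11), $b_k=o(\delta)$. So deleting $x_1$ increases the loss by only $o(\delta^2)$, by Lemma 2(a).

For $\Delta$ as in Step 1 with $\Delta_1=0$, integrate (S10) along the segment from zero. Since $\lambda\|\Delta\|_1\le C\delta^2$, this gives
$$\ell_{\tau_k}(q_ke_0+\Delta)-\ell_{\tau_k}(q_ke_0)=-\sum_lZ_{k,l}\Delta_l+\tfrac12\phi(q_k)\|\Delta\|^2+o(\delta^2).$$
Write $Z_l=(Z_{k,l})_k$ and $\|z\|_*^2=K^{-1}\sum_kz_k^2/\phi(q_k)$. For any set $M'$ of $T$ inactive covariates, the coefficients $Z_{k,l}/\phi(q_k)$, $l\in M'$, are feasible. Optimality thus implies
$$\sum_{l\in M\setminus\{1\}}\|Z_l\|_*^2\ge\sum_{l\in M'}\|Z_l\|_*^2-o(\delta^2). \tag{S12}$$

Given the responses, the vectors $\sqrt nZ_l$, $l\ge2$, are independent and centered Gaussian. Their covariance is $\Gamma_{kk'}+o(1)$ entrywise, where
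$$\Gamma_{kk'}=\min(\tau_k,\tau_{k'})-\tau_k\tau_{k'}\ge c.$$
Let $\mu\asymp1$ be the largest eigenvalue of the matrix with entries $K^{-1}\Gamma_{kk'}\{\phi(q_k)\phi(q_{k'})\}^{-1/2}$. Put $\Lambda=2\mu\log(p/T)/n\asymp\lambda^2$. Project on the leading eigenvector and use normal tails. At least $T$ inactive covariates satisfy
$$\|Z_l\|_*^2\ge\{1-o(1)\}\Lambda. \tag{S13}$$

Now fix $k_0$, and put $W_{k,l}=Z_{k,l}-\Gamma_{kk_0}Z_{k_0,l}/\Gamma_{k_0k_0}$. Up to $o(1)$, the covariance of $\sqrt nW_l$ is
$$\Gamma_{kk'}-\Gamma_{kk_0}\Gamma_{k_0k'}/\Gamma_{k_0k_0}.$$
This is the covariance of a Brownian bridge pinned at $\tau_{k_0}$, so it is nonnegative. It is also at most $(1-c)\Gamma_{kk'}$. The largest eigenvalue of a nonnegative matrix is monotone in its entries, so the corresponding weighted eigenvalue is at most $(1-c)\mu+o(1)$.

Apply Gaussian concentration, with a union bound over at most $n(ep/T)^T$ pairs $(k_0,M')$. Since $T\to\infty$, it gives
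$$\sum_{l\in M'}\|W_l\|_*^2\le\{1-c+o(1)\}T\Lambda\qquad\text{for all }k_0\text{ and }M'.$$
With (S12), (S13) and the triangle inequality, this proves that $\sum_{l\in M\setminus\{1\}}Z_{k_0,l}^2\ge c\delta^2$ for every $k_0$.

For $l\ge2$, the expectation in (S10) has modulus at most $L|\Delta_l|$. Indeed, $x_l$ is centered and independent of the other variables, and $F$ is Lipschitz. So $|Z_{k,l}|\le L|\Delta_{k,l}|+o(\lambda)$ for $l\in M\setminus\{1\}$. Hence $\sigma_k\ge c\delta$, with $c$ independent of the constant in $w$.

*Step 3: exchange.* Choose the constant in $w$ so that $\sigma_k^2/(2w^2)\ge\log T$. Then (S11) gives $\max_k|b_k|=o(\lambda)$. By (S7) with $l'=1$, we have $\|g_{\cdot,l}\|_K=o(\lambda)$ for all $l\notin M$. For such $l$, (S10) gives $g_{k,l}=Z_{k,l}+o(\lambda)$. This contradicts (S13), because $M$ contains only $T-1$ inactive covariates. ∎

*Proof of Theorem 3.* Here $\epsilon$ and $x_l$ denote sample vectors. Let $\mathbb X$ be the $n\times s$ matrix of the intercept and $x_2,\ldots,x_s$, with rows $\mathbb X_i^\top$. Let $\Pi$ be the projection on its column space. Define the convex function
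$$\mathcal L_k(y)=\min_\beta\sum_i\rho_{\tau_k,h}(y_i-\mathbb X_i^\top\beta).$$
Choose a subgradient $\psi_k(y)\in[-1,1]^n$ that depends only on $\mathbb X$ and $y-\Pi y$. The gain from adding covariate $l$ is
$$\mathcal G_l=K^{-1}\sum_k\{\mathcal L_k(\epsilon)-\min_b\mathcal L_k(\epsilon-bx_l)\}.$$
It suffices to show that $\max_{l>s}\mathcal G_l>\mathcal G_1$ with probability tending to one.

*Step 1: curvature in an independent direction.* Let $z$ consist of independent random signs, or of independent standard normal variables, and be independent of $(\epsilon,\mathbb X)$. We claim that, for a small $c_3$, on an event of probability tending to one,
$$\mathcal L_k(\epsilon+bz)-\mathcal L_k(\epsilon)\ge cnb^2-\sqrt n\,|b|N_{k,b}\qquad\text{for all }k\text{ and }|b|\le c_3, \tag{S14}$$
where $EN_{k,b}^2\le C$. The event is
$$\sum_i(|\epsilon_i|^3+|z_i|^3)\le Cn,\qquad\min_\beta\|\epsilon-\mathbb X\beta\|_1\ge cn.$$
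Its second part follows from Lemma 1(b), applied to residuals of modulus at most $1/10$.

Put $W=\epsilon+bz/2$. By convexity, the left side of (S14) is at least
$$(b/2)\{z^\top\psi_k(\epsilon)+z^\top\psi_k(W)\}.$$
Both $z^\top\psi_k(\epsilon)$ and $\{z-E(z|W)\}^\top\psi_k(W)$ have second moment at most $n$. For either law of $z$,
$$E(z_i|W)=bW_i/2+O\{|b|^3(1+|W_i|^3)\}.$$
Finally, $W^\top\psi_k(W)\ge\mathcal L_k(W)-\mathcal L_k(0)\ge cn$, since $\rho_{\tau,h}\ge\rho_\tau$ and $\mathcal L_k(0)\le nh$. This proves (S14).

*Step 2: the best inactive covariate.* We use a second-moment comparison, as in Ingster, Tsybakov and Verzelen (2010). Let $P_0$ be the law of $(\epsilon,\mathbb X,x_{s+1},\ldots,x_p)$. Let $P_l$ be the law obtained by adding $\theta x_l$ to $\epsilon$, where $\theta^2=\log n/(2n)$. Under $P_l$, (S14) gives $\mathcal G_l\ge c\log n$ with probability tending to one.

The chi-square divergence of $(p-s)^{-1}\sum_{l>s}P_l$ from $P_0$ is at most
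$$(1-\theta^4)^{-n/2}-1+(1-2\theta^2)^{-n/2}/(p-s)\to0.$$
Hence $\max_{l>s}\mathcal G_l\ge c\log n$ with probability tending to one under $P_0$ also.

*Step 3: the oscillation cancels.* Construct random signs $z$, independent of $(\epsilon,\mathbb X)$, such that
$$E(x_{i1}|z,\epsilon,\mathbb X)=z_i/2+\nu\sin(\epsilon_i/w),$$
with the $x_{i1}$ conditionally independent. This is possible because $\nu\le1/2$. Put $v=x_1-z/2$.

Since $s/\log n\to\infty$, with probability tending to one we have $\|\mathbb X\|_{\rm op}^2\le Cn$ and $\|\mathbb X_i\pm\mathbb X_{i'}\|^2\ge s$ for all $i\ne i'$. Fix such an $\mathbb X$. Given $z$ and $\epsilon-\Pi\epsilon$, the vector $\Pi\epsilon$ is $N(0,\Pi)$. So $\epsilon_i\pm\epsilon_{i'}$ is conditionally normal, with variance at least $s/(Cn)$.

By the product formula for sines, the conditional mean of $\sin(\epsilon_i/w)\sin(\epsilon_{i'}/w)$ has modulus at most $\exp\{-s/(Cnw^2)\}$. This is at most $1/n$ when the constant in $w$ is small. Therefore
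$$E\{(v^\top\psi)^2\mid\mathbb X\}\le Cn \tag{S15}$$
for every $\psi\in[-1,1]^n$ that is a function of $(\mathbb X,z,\epsilon-\Pi\epsilon)$.

*Step 4: the gain from $x_1$.* By convexity,
$$\mathcal L_k(\epsilon-bx_1)\ge\mathcal L_k(\epsilon-bz/2)-b\,v^\top\psi_k(\epsilon-bz/2).$$
By (S14) and (S15), for $|b|\le c_3$,
$$\mathcal L_k(\epsilon-bx_1)-\mathcal L_k(\epsilon)\ge cnb^2-\sqrt n\,|b|N'_{k,b},\qquad EN_{k,b}'^2\le C.$$
Let $\hat b_k$ minimize the left side over all $b$. By Lemma 1(a), $|\hat b_k|\le C\delta\le c_3$. The left side is nonpositive between $0$ and $\hat b_k$. Evaluate it at the $O(\log n)$ points $b=\pm2^q/\sqrt n$ in $[-c_3,c_3]$, $q\ge0$. This gives
$$\sqrt n\,|\hat b_k|\le C(1+\max_bN'_{k,b}),$$
and the right side has second moment $O(\log n)$.

Finally, convexity gives $\mathcal G_1\le K^{-1}\sum_k|\hat b_k|\,|x_1^\top\psi_k(\epsilon)|$. By (S15), $x_1^\top\psi_k(\epsilon)$ has second moment $O(n)$. The Cauchy–Schwarz and Markov inequalities give $\mathcal G_1=O_p(\sqrt{\log n})$. Comparison with Step 2 completes the proof. ∎
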